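\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}

\title{Small Abundant Domains: Three Growth Rates for Condorcet Domains, Infinitely Many in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A domain of linear orders on $n$ alternatives is $(k,s)$-abundant if it ranks every $k$ alternatives in at least $s$ ways. Karpov, Markstr\"om, Riis and Zhou proved that Condorcet domains on many alternatives cannot exceed $s=2^{k-1}$, and asked how few orders an abundant domain can have. We study this question for fixed $k\geq3$ and $s$, as $n$ grows.

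For Condorcet domains we find the order of magnitude in every case. It is constant for $s\leq2$, it is $\log\log n$ for $3\leq s\leq2^{\lceil\log_2k\rceil}$, and it is $\log n$ for all remaining $s\leq2^{k-1}$. Behind this lies a universality theorem: a domain with $o(\log n)$ orders and abundance above $2^{\lceil\log_2k\rceil}$ contains any given profile once $n$ is large.

For unrestricted domains we show that infinitely many growth rates occur as $k$ and $s$ vary. For every large $k$ the least size at $s=2^{k-1}$ lies, up to constant factors, between $(\log n)^{1-40/k}$ and $(\log n)^{1-\delta_k}$, for some $\delta_k>0$.
\end{abstract}

\section{Introduction}

Majority voting can rank three alternatives in a cycle, and by Arrow's theorem \cite{Arrow} this kind of difficulty does not disappear when another rule is chosen. It does disappear if the agents' preferences are suitably restricted, as Black \cite{Black} and Sen \cite{Sen} showed. A set of linear orders on which majority voting by an odd number of agents is always transitive is called a Condorcet domain. A basic question about these domains is how much diversity of opinion they leave room for.

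Karpov, Markstr\"om, Riis and Zhou \cite{KMRZ} proposed a local way of measuring this. They call a domain $(k,s)$-abundant if every set of $k$ alternatives is ranked in at least $s$ ways, and they proved that $2^{k-1}$ is the largest possible value of $s$ for Condorcet domains on sufficiently many alternatives. They also asked how small a $(k,s)$-abundant domain can be, that is, how many agents it takes to produce a given local diversity. Their examples show that the number can be very low. With eight alternatives, four agents can rank every triple in four ways.

For unrestricted domains the same question is known in combinatorics as partial shattering. The work of Spencer \cite{Spencer} shows that the answer can be constant, of order $\log\log n$, or of order $\log n$, where $n$ is the number of alternatives. F\"uredi \cite{Furedi}, in a more general setting, and later Johnson and Wickes \cite{JW} asked whether these are the only possibilities. Gir\~ao, Michel and Tamitegama \cite{GMT} found a fourth rate, $\sqrt{\log n}$, for a few values of $s\leq2k$, and proved that the rate is $\log n$ when $s>2^{k-1}$. For $2k<s\leq2^{k-1}$ their bounds are $\Omega(\sqrt{\log n})$ and $O(\log n)$, and they asked whether the four rates are all that occur.

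In this paper we first answer the question from \cite{KMRZ} for Condorcet domains, up to constant factors, for all fixed $k$ and $s$. Here F\"uredi's three rates are the only ones, and the step from $\log\log n$ to $\log n$ comes as soon as $s$ exceeds $2^{\lceil\log_2k\rceil}$. So for a Condorcet domain with $o(\log n)$ orders the ceiling on local diversity falls from $2^{k-1}$ to less than $2k$. The same fall is caused by forbidding any one profile, since a small domain with higher abundance contains all profiles of a given size.

We then show that unrestricted domains have infinitely many growth rates. We prove a hierarchy of lower bounds, of order $(\log n)^{j/(j+1)}$ for $s\geq k^{5\sqrt{jk}}$, whose exponents approach 1 well below the ceiling $2^{k-1}$. In order to separate the rates we also need an upper bound with exponent below 1, and we construct $(k,2^{k-1})$-abundant domains with $O((\log n)^{1-\delta_k})$ orders. In particular this gives the bound $o(\log n)$ conjectured in \cite[Conjecture 4.2]{GMT}. We do not determine the exact exponents.

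The paper is organised as follows. Section \ref{sec:background} gives notation and the earlier results which we use. Section \ref{sec:condorcet} proves the universality theorem and applies it to Condorcet domains. Section \ref{sec:ramsey} gives the lower bounds for unrestricted domains. Section \ref{sec:ceiling} gives the construction and deduces that there are infinitely many growth rates. Section \ref{sec:conclusion} concludes.

\section{Background and Notation}
\label{sec:background}

Let $X$ be a set of $n$ alternatives and write $[n]=\{1,\dots,n\}$. A \emph{domain} $D$ is a nonempty set of linear orders on $X$. It is a \emph{Condorcet domain} if every profile of an odd number of orders from $D$ has a transitive majority relation. It is \emph{$(k,s)$-abundant} if its restriction to each $k$-subset of $X$ has at least $s$ members.

We let $f_k(n,s)$ be the least size of a $(k,s)$-abundant domain on $n$ alternatives, and $f^C_k(n,s)$ the least size of such a Condorcet domain, when one exists. Logarithms have base 2. In asymptotic statements about these functions $k$ and $s$ are fixed and $n$ tends to infinity.

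Let $(R_1,\dots,R_q)$ be a profile of linear orders on $[p]$. A domain $D$ \emph{contains} this profile if there are distinct orders $P_1,\dots,P_q\in D$ and distinct alternatives $x_1,\dots,x_p$ such that each $P_t$ ranks $x_1,\dots,x_p$ as $R_t$ ranks $1,\dots,p$. A Condorcet domain does not contain the profile $(123,231,312)$.

We use the following published results.
\begin{enumerate}
\item[(R1)] For fixed $k$ and large $n$, no Condorcet domain is $(k,2^{k-1}+1)$-abundant \cite[Theorem 4]{KMRZ}.
\item[(R2)] If $3\leq s\leq k!$ then $f_k(n,s)=\Omega(\log\log n)$ \cite[Theorem 2.5]{JW}.
\item[(R3)] Given $m$ linear orders on a set $Y$, there are two disjoint subsets of size at least $\lfloor|Y|/2^{m+1}\rfloor$ such that each order ranks one of them entirely before the other \cite[Lemma 2.1]{GMT}.
\item[(R4)] Let $2\leq p\leq N$ and $\mathcal H\subseteq[N]^m$. Suppose that no projection of $\mathcal H$ to $q$ coordinates contains a product of $q$ sets of size $p$. Then, by \cite[Theorem 1.5]{DSS},
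\[
|\mathcal H|\leq\sum_{i<q}\binom mi(p-1)^{m-i}\binom Np^i\leq p^mN^{pq}.
\]
\end{enumerate}

A \emph{tree} on $X$ is a map $z$ from $X$ to the binary words of some fixed length. The shorter binary words are its \emph{nodes}. A node $u$ is a \emph{branching} of $K\subseteq X$ if both $u0$ and $u1$ are prefixes of words in $z(K)$. An \emph{orientation} chooses a letter at each node. It defines a linear order on $X$, in which $x$ precedes $y$ if $z(x)$ continues with the chosen letter after the longest common prefix of $z(x)$ and $z(y)$. Alternatives with equal words are ranked in a fixed way.

If $z$ is injective on $K$ then $K$ has $|K|-1$ branchings, and the $2^{|K|-1}$ choices at these give different orders on $K$. If $z$ is injective on $X$ then the orientations form a \emph{group-separable} domain. In each triple the alternative which branches off first is never ranked in the middle, so this is a Condorcet domain \cite{Sen}.

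\section{Small abundant Condorcet domains}
\label{sec:condorcet}

Our lower bounds come from sets of the following kind, which also underlie the bound $\Omega(\sqrt{\log n})$ in \cite{GMT}.

\begin{definition}
An \emph{$h$-cube} is an injective map $\chi:\{0,1\}^h\to X$. An order is \emph{lexicographic} on $\chi$, with \emph{sign} $\varepsilon\in\{0,1\}^h$, if it ranks $\chi(u)$ before $\chi(v)$ whenever $u_i=\varepsilon_i$ at the first place $i$ where $u$ and $v$ differ.
\end{definition}

A $0$-cube is a single alternative, and every order is lexicographic on it. Given a domain, the \emph{type} of a cube records for each order either its sign or the fact that it is not lexicographic.

An order \emph{separates} two families of cubes if it ranks all alternatives used by one family before all those used by the other. It \emph{pierces} a family if there is an alternative $y$ such that every cube in the family has an element weakly before $y$ and an element weakly after $y$.

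Two disjoint $(h-1)$-cubes $\chi_0,\chi_1$ can be \emph{joined} to the $h$-cube $\chi(iu)=\chi_i(u)$. An order which separates them, and has the same sign on both, is lexicographic on $\chi$.

\begin{lemma}\label{lem:double}
Let $D$ have $m$ orders and let $\A$ be a nonempty family of disjoint $(h-1)$-cubes. There are subfamilies $\A_0,\A_1$, each of size at least $2^{-(h+2)m}|\A|$, such that all their cubes have the same type, and each order in $D$ either separates them or pierces one of them.
\end{lemma}
\begin{proof}
There are at most $(2^{h-1}+1)^m\leq2^{hm}$ types. Start with both families equal to the set of cubes of the most common type, and treat the orders one at a time.

For the current order, let $y$ be the first alternative such that at least a third of the cubes in one family, say $\A_0$, lie entirely weakly before $y$. Fewer than a third of the cubes in $\A_1$ lie entirely strictly before $y$. If at least a third of them lie entirely strictly after $y$, we keep these and the stated cubes of $\A_0$, and the order separates the families. Otherwise at least a third of $\A_1$ is pierced at $y$, and we replace $\A_1$ by this part.

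Both properties pass to subfamilies, and each family retains at least $3^{-m}2^{-hm}|\A|$ cubes.
\end{proof}

When some profile is forbidden we can choose the cubes so that piercing never occurs.

\begin{theorem}\label{thm:universal}
For all integers $k,p,q\geq2$ there is a constant $C$ with the following property. If a domain with $m$ orders on $n\geq2^{Cm}$ alternatives is $(k,2^{\lceil\log k\rceil}+1)$-abundant, then it contains every profile of $q$ orders on $p$ alternatives.
\end{theorem}
\begin{proof}
Suppose that $D$ has $m$ orders and omits such a profile. We show that for each $h$ there is an integer $C_h$, depending only on $h,p,q$, such that every set $Y$ of $2^{C_hm}$ alternatives contains an $h$-cube on which all of $D$ is lexicographic. This cube is ranked in at most $2^h$ ways, so $h=\lceil\log k\rceil$ gives the theorem.

Take $C_0=0$. For $h\geq1$ put $n'=2^{C_{h-1}m}$ and $N=2^{(h+p+2)m}$, and choose $C_h$ so that $2^{C_hm}\geq2p^mN^{pq}n'$ for all $m\geq1$. Each order cuts $Y$ into $N$ consecutive intervals of equal size. This assigns a vector in $[N]^m$ to each alternative in $Y$, and we call the set of alternatives with a given vector a cell.

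Suppose that the projection of these vectors to some $q$ coordinates contains $S_1\times\dots\times S_q$, where each $S_t$ has size $p$. For each $i\in[p]$ choose an alternative $x_i$ whose $t$-th projected coordinate has the same rank in $S_t$ as $i$ has in the $t$-th order of the omitted profile. Then $D$ contains that profile on $x_1,\dots,x_p$, a contradiction. So by (R4) there are at most $p^mN^{pq}$ nonempty cells.

Divide each cell into groups of size $n'$, leaving over fewer than $n'$ alternatives. This gives at least $|Y|/(2n')$ groups. By induction each group contains an $(h-1)$-cube on which all of $D$ is lexicographic, and we let $\A$ consist of one such cube from each group.

The cubes of a pierced subfamily all lie in one interval of the piercing order. Their number is therefore at most
\[
\frac{|Y|}{Nn'}\leq\frac2N|\A|<2^{-(h+2)m}|\A|.
\]
Hence every order separates the two families from Lemma \ref{lem:double}, and joining one cube from each completes the induction.
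\end{proof}

Every tournament is the majority relation of some profile \cite{McGarvey}. So a domain with this abundance and $o(\log n)$ orders not only permits a majority cycle, but for large $n$ permits any given tournament as the majority relation on some set of alternatives.

\begin{theorem}\label{thm:condorcet}
For every fixed $k\geq3$,
\[
f^C_k(n,s)=
\begin{cases}
s&\text{if }s\leq2,\\
\Theta(\log\log n)&\text{if }3\leq s\leq2^{\lceil\log k\rceil},\\
\Theta(\log n)&\text{if }2^{\lceil\log k\rceil}<s\leq2^{k-1}.
\end{cases}
\]
For $s>2^{k-1}$ and large $n$ there is no $(k,s)$-abundant Condorcet domain.
\end{theorem}
\begin{proof}
An order and its reverse settle $s\leq2$, and the last statement is (R1). The two lower bounds follow from (R2) and from Theorem \ref{thm:universal} with $p=q=3$.

For the upper bounds take an injective tree with words of length $\ell=\lceil\log n\rceil$. Every set of its orientations is a Condorcet domain. A random orientation makes prescribed choices at the branchings of a $k$-set with probability $2^{1-k}$. There are at most $2^kn^k$ such requirements, so by the union bound some $O(\log n)$ orientations meet all of them. These form a $(k,2^{k-1})$-abundant domain.

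The remaining bound comes from the construction of Hajnal and Spencer, in the form given in \cite{GMT}. Let $h=\lceil\log k\rceil$. The elements of a $k$-set are distinguished by the positions following its branchings, so the branchings have at least $h$ different lengths. Choose one random letter for all nodes of each length. There are at most $2^h\ell^h$ ways to prescribe letters for $h$ lengths, and each is met with probability $2^{-h}$. So some $O(\log\ell)$ orientations meet all of them, and these form a $(k,2^h)$-abundant domain.
\end{proof}

The proof gives the same three rates, for $s\leq2^{k-1}$, in every class of domains which omits some fixed profile and includes all subsets of group-separable domains.

\section{Ramsey properties of small domains}
\label{sec:ramsey}

In an unrestricted domain piercing cannot be avoided, as the construction with $O(\sqrt{\log n})$ orders in \cite{GMT} shows. However, we can make it rare with respect to any given weighting of the orders. The partition used for this is a weighted form of Bentley's multidimensional search tree \cite{Bentley}.

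\begin{lemma}\label{lem:weighted}
Let $\mu$ be a probability distribution on a domain $D=\{P_1,\dots,P_m\}$, and let $d>h\geq0$ be integers. Every set of at least $2^{h(h+6)dm}$ alternatives contains an $h$-cube for which the orders that are not lexicographic have measure at most $h/d$.
\end{lemma}
\begin{proof}
The case $h=0$ is trivial. For $h\geq1$ put $n'=2^{(h-1)(h+5)dm}$ and $r_t=\lceil2(h+2)dm\,\mu(P_t)\rceil$. Since $\sum_tr_t\leq(2h+5)dm$, we can take a subset of size exactly $n'2^{r_1+\dots+r_m}$.

Cut this subset into $2^{r_1}$ equal intervals according to $P_1$, cut each part into $2^{r_2}$ equal intervals according to $P_2$, and so on. The final cells have size $n'$ and are indexed by $(i_1,\dots,i_m)\in\prod_t[2^{r_t}]$. Choose an $(h-1)$-cube in each cell by induction, and apply Lemma \ref{lem:double} to the family $\A$ of these cubes.

Let $Q$ be the set of $t$ such that $P_t$ pierces $\A_0$. For $t\in Q$, the index $i_t$ of a cube in $\A_0$ is determined by $i_1,\dots,i_{t-1}$, because the parts with these first indices follow one another in $P_t$. Hence
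\[
2^{-(h+2)m}\leq|\A_0|/|\A|\leq2^{-\sum_{t\in Q}r_t},
\]
and so the orders which pierce $\A_0$ have measure at most $1/(2d)$. The same holds for $\A_1$.

The orders which separate the two families thus have measure at least $1-1/d>0$. In particular the families are disjoint. Join one cube from each. As they have the same type, the orders which are not lexicographic on the result have measure at most $(h-1)/d+1/d$.
\end{proof}

We now choose many cubes in succession, each time increasing the weight of the orders which have just failed. Then no order can fail often. This reweighting is the method used for spanning trees with low crossing number \cite{CW}.

\begin{prop}\label{prop:lower}
Let $g,h,j$ be positive integers with $j\leq g$ and $k\leq g2^h$. If
\begin{equation}\label{eq:count}
2^{g(h+1)-1}\binom g{j-1}\bigl((2^h)!\bigr)^{j-1}<s\leq k!,
\end{equation}
then $f_k(n,s)=\Omega\bigl((\log n)^{j/(j+1)}\bigr)$.
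\end{prop}
\begin{proof}
Let $D$ have $m$ orders. Let $\Delta$ be the least positive integer with $\Delta^j>2^gm$, and put $d=h\Delta$. Suppose that
\[
\log n\geq g(m+1)+h(h+6)dm.
\]
The right side is $O(m^{1+1/j})$, so it is enough to show that $D$ is not $(k,s)$-abundant.

Applying (R3) $g$ times gives disjoint sets $Y_1,\dots,Y_g$, each of size at least $2^{h(h+6)dm}$, such that every order ranks $Y_i$ entirely before or entirely after $Y_{i+1}\cup\dots\cup Y_g$.

Give each order weight 1. For $i=1,\dots,g$, apply Lemma \ref{lem:weighted} in $Y_i$ with $\mu$ proportional to the current weights, and multiply by $\Delta$ the weight of each order which is not lexicographic on the cube found. These orders carry at most a fraction $1/\Delta$ of the weight, so each step at most doubles the total. The final total is at most $2^gm<\Delta^j$. Hence each order is lexicographic on all but at most $j-1$ of the cubes.

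The restriction of an order to the union of the cubes is determined by the order of the sets $Y_i$, a set of $j-1$ cubes including all those where it fails, its restrictions to these, and its signs on the others. There are at most $2^{g-1}$, $\binom g{j-1}$, $((2^h)!)^{j-1}$ and $2^{gh}$ possibilities respectively. So any $k$ alternatives from the union are ranked in fewer than $s$ ways.
\end{proof}

The case $g=j=1$ is the lower bound of \cite[Theorem 1.5]{GMT}. Taking $g=8$ and $h=j=2$ gives $f_{32}(n,2^{31})=\Omega((\log n)^{2/3})$. For larger $k$ we get the following.

\begin{theorem}\label{thm:lower}
{\ }
\begin{enumerate}
\item If $k\geq3$, $j\geq1$ are integers and $k^{5\sqrt{jk}}\leq s\leq k!$, then $f_k(n,s)=\Omega\bigl((\log n)^{j/(j+1)}\bigr)$.
\item For all sufficiently large $k$ we have $f_k(n,2^{k-1})=\Omega\bigl((\log n)^{1-40/k}\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
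In point 1 the assumption implies $25j\leq k$. Choose $h$ with $\sqrt{k/j}\leq2^h<2\sqrt{k/j}$ and let $g=\lceil k/2^h\rceil$. Then $j\leq g\leq2\sqrt{jk}\leq k$ and $h+1\leq\log k$. The logarithm of the left side of \eqref{eq:count} is less than
\[
g(h+1)+j\log g+jh2^h\leq5\sqrt{jk}\log k.
\]

For point 2 take $h=2$, $g=\lceil k/4\rceil$ and $j=\lfloor g/10\rfloor+1$. The entropy bound for binomial coefficients gives $\binom g{j-1}\leq2^{0.47g}$, and $24^{j-1}\leq2^{0.46g}$. So the left side of \eqref{eq:count} is at most $2^{3.93g}$, which is less than $2^{k-1}$ for large $k$. Finally $j+1>k/40$.
\end{proof}

\section{Small domains at the diversity ceiling}
\label{sec:ceiling}

Our next aim is to reach abundance $(k,2^{k-1})$ with $O((\log n)^{1-\delta_k})$ orders. In this section the alternatives are the words in $\{0,1\}^\ell$.

Suppose that the nodes of a tree have labels from a set $\Lambda$. We say that the tree \emph{resolves} $K$ if it is injective on $K$ and the branchings of $K$ have distinct labels. There are at most $2^{|\Lambda|}$ orientations in which the letter at a node depends only on its label, and they rank each resolved $k$-set in $2^{k-1}$ ways. So we want a small collection of trees, with a bounded number of labels, such that every $k$-set is resolved by one of them.

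Two ideas in the construction come from the edge colourings of Conlon, Fox, Lee and Sudakov. One is to cut words into blocks at several scales \cite{CFLS1}. The other is to let an agreement between two encoded words select the information which is used next \cite{CFLS2}. A colouring can make this selection separately for each pair. We have to make it within a linear order, and this is done by Lemma \ref{lem:select}.

\subsection{Splitting a forest}

For the induction we must treat several sets at once. A \emph{forest} $\K$ is a finite list of sets of alternatives, called its members, where sets of size one are discarded. Its \emph{excess} is $\sum_{K\in\K}(|K|-1)$. A \emph{pair} of $\K$ consists of two distinct alternatives in the same member. A forest of excess at most $e$ has at most $2e$ alternatives and at most $e^2$ pairs.

A map $\phi$ \emph{distinguishes} a pair if it takes two values on it. We write $\phi\equiv\phi'$ if the two maps distinguish the same pairs of $\K$. Let $\phi(\K)$ be the forest of images of the members, and let $\K/\phi$ be the forest obtained by dividing each member into the classes on which $\phi$ is constant. If $\phi'$ is a function of $\phi$ and $\phi'\not\equiv\phi$, then $\K/\phi'$ has larger excess than $\K/\phi$.

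\begin{definition}
A \emph{splitter} of length $M$ is a sequence $(\phi,t_1,\psi_1,\dots,t_M,\psi_M)$ of maps on $\{0,1\}^\ell$. It \emph{splits $\K$ at $j$} if the following hold for the pairs of $\K$.
\begin{enumerate}
\item[(a)] A pair not distinguished by $\phi$ is not distinguished by $t_i$ or $\psi_i$ for any $i<j$.
\item[(b)] A pair not distinguished by $t_j$ is not distinguished by $\phi$, but is distinguished by $\psi_j$.
\item[(c)] Some pair is not distinguished by $\phi$, and some pair is distinguished by $t_j$.
\end{enumerate}
\end{definition}

We will sort the alternatives by these maps in turn, treating $\phi$ and $\psi_j$ by induction and using $t_j$ to keep labels distinct. The index $j$ depends on the forest and has too many values to be guessed. The next lemma, built from a set system of the kind used by Nisan and Wigderson \cite{NW}, singles out $j$ with a probability which does not depend on the number of indices.

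\begin{lemma}\label{lem:select}
Let $\lambda$ be a positive even integer, $\theta$ a positive integer and $M=2^{\theta\lambda}$. There are a set $\Sigma$ of size $2^{4^{\theta+2}\lambda}$, subsets $W_1,\dots,W_M$ of density at most $2^{-\lambda}$, and a rule which assigns elements $\omega_1,\dots,\omega_M\in\Sigma$ and a set $I\subseteq[M]$ to each seed in $\Sigma^3$, with the following property. For each $j\in[M]$ there is a set of seeds of density $2^{-8\lambda}$ such that, for a uniformly random seed from this set,
\begin{enumerate}
\item $\omega_i\in W_j$ for all $i\neq j$, and $\omega_j$ is uniformly distributed on $\Sigma$;
\item $I$ is independent of $(\omega_1,\dots,\omega_M)$, it omits $j$, and it omits any other given index with probability at most $4^{-\lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U=4^{\theta+1}$. A word in $[U]^\lambda$ agrees with at most $2^\lambda U^{\lambda/2}$ words in $\lambda/2$ or more places. So we can greedily choose $2^{-\lambda}U^{\lambda/2}=M$ words, any two of which agree in at most $\lambda/2$ places. Their graphs are sets $T_1,\dots,T_M\subseteq[\lambda]\times[U]$ of size $\lambda$, with pairwise intersections of size at most $\lambda/2$.

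Let $\Sigma$ be the set of functions from $[\lambda]\times[U]$ to $\{0,\dots,15\}$, and let $W_i$ consist of those with at least $\lambda/2$ zeros in $T_i$. Its density is at most $2^\lambda16^{-\lambda/2}=2^{-\lambda}$. For a seed $(\sigma,\sigma',\tau)$, let $\omega_i$ agree with $\sigma'$ on $T_i$ and with $\sigma$ elsewhere. Let $I$ be the set of $i$ such that $\tau$ is not identically zero on $T_i$.

Given $j$, take the seeds for which both $\sigma$ and $\tau$ vanish on $T_j$. They have density $16^{-2\lambda}$. The entries of $\omega_j$ are unaffected by this condition, and $I$ depends only on $\tau$. The other claims follow from $|T_j\setminus T_i|=|T_i\setminus T_j|\geq\lambda/2$.
\end{proof}

\begin{lemma}\label{lem:split}
For all positive integers $e,B$ there is an integer $A\geq2$ such that the following holds for every $\ell$ and every power of two $G\geq A$. The forests in $\{0,1\}^\ell$ with excess between $1$ and $e$ can be divided into at most $A$ classes. For each class there are an integer $1\leq b\leq A$ and a list of $N\leq G^A$ splitters, of a common length $M\leq G^A$, such that:
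\begin{enumerate}
\item For each $\K$ in the class there is an index $j$ such that at least $G^{-b}N$ of the splitters split $\K$ at $j$.
\item For each $i$, let $u_i(x)$ be the list of the values $t_i(x)$ in all $N$ splitters. Then $u_i$ takes at most $2^{\ell G^{-Bb}+G^A}$ values.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\beta=10B+2$ and fix a negative power of two $\gamma\leq1/(6e^2)$. We may assume $G\geq1+e\gamma^{-e}$. Exponents written $O(1)$ depend only on $e$ and $B$, and $A$ is chosen at the end to exceed all such constants.

\emph{Choosing a scale.} For $0\leq\nu\leq2e+1$, cut the positions into $G^{\beta^{\nu(e+1)}}$ intervals of equal length, and call this partition scale $\nu$. Padding the words with $G^{O(1)}$ zeros makes this possible, and affects only the term $G^A$ in point 2. Each scale refines the previous one.

Given $\K$, let $\xi$ be the least position such that the first $\xi$ letters distinguish all pairs. At each scale consider two maps: the part of a word in the interval containing $\xi$, and the part before that interval. As $\nu$ grows the first part shrinks and the second grows. So each map changes, up to $\equiv$, at most $e$ times. Hence there is a $\nu\leq2e$ such that neither changes between scales $\nu$ and $\nu+1$.

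For this $\nu$ put
\[
\lambda_a=\beta^{\nu(e+1)+a}\log G\qquad(0\leq a\leq e+1).
\]
We call the $2^{\lambda_0}$ intervals of scale $\nu$ \emph{windows}, and the $M=2^{\lambda_{e+1}}$ intervals of scale $\nu+1$ \emph{blocks}. Write $x_i$ for the part of $x$ in block $i$. For any window, let $w(x)$ be the part of $x$ in it and $\pi(x)$ the part before it. Let $w_i(x)$ be $x_i$ if block $i$ lies in the window, and the empty word otherwise.

Let $j$ be the block containing $\xi$, and call the window containing $\xi$ \emph{correct}. For the correct window,
\begin{equation}\label{eq:stable}
\pi\equiv(x_1,\dots,x_{j-1})\qquad\text{and}\qquad w\equiv w_j.
\end{equation}
Moreover, by the choice of $\xi$, every pair is distinguished by $\pi$ or $w$, and some pair is distinguished by $w$ but not by $\pi$.

\emph{Encoding the prefix.} For $1\leq a\leq e$ apply Lemma \ref{lem:select} with $\lambda=\lambda_a$ and $\theta=\beta^{e+1-a}$. This gives a set $\Sigma_a$ with subsets $W^a_1,\dots,W^a_M$. The product $V=\Sigma_1\times\dots\times\Sigma_e$ has size $G^{O(1)}$.

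Let $R=\lceil\ell/(\gamma^e|V|)\rceil+|V|$ and regard each $\Sigma_a$ as a subset of the field with $2^R$ elements. Over this field there are $2^{R\gamma^e|V|}\geq2^\ell$ polynomials in $e$ variables with degree less than $\gamma|\Sigma_a|$ in variable $a$, for each $a$. For each window assign distinct polynomials to the possible values of $\pi$, and write $F_x$ for the polynomial assigned to $\pi(x)$. Distinct polynomials of this kind differ somewhere on $V$. Counting roots on a line in direction $a$ gives the following fact.
\begin{quote}
$(*)$ Suppose that membership in $Y\subseteq V$ does not depend on coordinate $a$, and that $F_x$ and $F_y$ differ on $Y$. Then, for all but at most a fraction $\gamma$ of the $\omega\in\Sigma_a$, they differ at a point of $Y$ whose coordinate $a$ is $\omega$.
\end{quote}

Put $Y_{0,i}=V$. For $1\leq a\leq e$, let $Y_{a,i}$ be the set of points of $V$ whose coordinate $c$ lies in $W^c_i$ for some $c\geq a$. This set has density at most $e2^{-\lambda_a}$. For the correct window consider the maps
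\[
v_a(x)=\bigl(w(x),\,F_x|_{Y_{a,j}}\bigr)\qquad(0\leq a\leq e).
\]
Each is a function of the previous one. The map $v_0$ distinguishes all pairs and every $v_a$ distinguishes some pair, so the excess of $\K/v_a$ lies between $0$ and $e-1$. Hence there is a least $a\leq e-1$ with $v_a\equiv v_{a+1}$. If $a\geq1$ then some pair is not distinguished by $v_a$.

The class of $\K$ is $(\nu,a)$. We define the integer $b$ by $G^b=2^{10\lambda_a}$. The lists below depend only on the class.

\emph{The case $a=0$.} Take one splitter for each window, with
\[
\phi=\pi,\qquad t_i(x)=\bigl(w_i(x),\,F_x|_{Y_{1,i}}\bigr),
\]
and with every $\psi_i$ constant. Consider the correct window. Condition (a) follows from \eqref{eq:stable}. Since $t_j\equiv v_1\equiv v_0$, the map $t_j$ distinguishes all pairs, while $\pi$ does not. This gives (b) and (c). So a fraction $2^{-\lambda_0}\geq G^{-b}$ of the list splits $\K$ at $j$.

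\emph{The case $a\geq1$.} Take one splitter for each window and each seed in $\Sigma_a^3$. With $Z_i$ denoting the set of points of $V$ whose coordinate $a$ is $\omega_i$, let
\[
\psi_i(x)=F_x|_{Z_i},\qquad
t_i(x)=\bigl(w_i(x),\,F_x|_{Z_i\cap Y_{a+1,i}}\bigr),\qquad
\phi=\bigl(w,(\psi_i)_{i\in I}\bigr).
\]
Take the correct window and a random seed from the set which Lemma \ref{lem:select} gives for $j$. Then $j\notin I$, and $Z_i\subseteq Y_{a,j}$ for $i\neq j$. So $\phi$ is a function of $v_a$. Each of the following statements fails with probability at most $e^2\gamma$.
\begin{enumerate}
\item[(i)] Every pair distinguished by $\pi$ is distinguished by $\psi_j$.
\item[(ii)] $t_j\equiv v_{a+1}$.
\item[(iii)] Every pair distinguished by some $\psi_i$ with $i\neq j$ is distinguished by $\phi$.
\end{enumerate}
For (i) and (ii) this follows from $(*)$, with $Y=V$ and $Y=Y_{a+1,j}$, since $\omega_j$ is uniform and $w\equiv w_j$. For (iii), first reveal the $\omega_i$ and choose one such index $i$ for each pair concerned. It is omitted from $I$ with probability at most $4^{-\lambda_a}\leq\gamma$.

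So all three statements hold with probability at least $1/2$. Suppose that they do. Condition (a) follows from (iii), since $t_i$ is a function of $w$ and $\psi_i$. A pair not distinguished by $t_j$ is not distinguished by $v_{a+1}\equiv v_a$, and so not by $\phi$ or $w$. It is then distinguished by $\pi$, and by (i) also by $\psi_j$. This is (b). Condition (c) holds because $v_a$ fails to distinguish some pair and $w_j$ distinguishes some pair. The fraction of the list which splits $\K$ at $j$ is therefore at least $2^{-\lambda_0-8\lambda_a-1}\geq G^{-b}$.

\emph{The values of $u_i$.} In both cases $u_i(x)$ is determined by $x_i$ together with the restrictions $F_x|_{Y_{a+1,i}}$ for all windows. The number of bits needed for these is at most
\[
\frac\ell M+e2^{\lambda_0-\lambda_{a+1}}|V|R
\leq(1+e\gamma^{-e})2^{\lambda_0-\lambda_{a+1}}\ell+G^{O(1)}
\leq2^{(2-\beta)\lambda_a}\ell+G^{O(1)}.
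\]
Here $2^{(2-\beta)\lambda_a}=G^{-Bb}$. Finally, $b$ and the number of classes are $O(1)$, and $M$ and $N$ are $G^{O(1)}$.
\end{proof}

\subsection{Resolving all forests}

A labelled tree resolves a forest if it resolves each member. It is convenient to combine random trees, and to pass to a small collection of trees only at the end.

\begin{definition}
An \emph{$(H,\rho)$-scheme} for a class of forests consists of a random labelled tree, on a finite probability space, and at most $2^H$ events of probability at least $\rho$ each. For each forest in the class, one of these events must imply that the tree resolves the forest.
\end{definition}

\begin{prop}\label{prop:scheme}
For each $e\geq0$ there is a finite set $\Lambda_e$ of labels with the following property. For every positive integer $C$ there is an integer $A\geq2$ such that, for every $\ell$ and every power of two $G\geq A$, the forests of excess at most $e$ in $\{0,1\}^\ell$ can be divided into at most $A$ classes, each having an
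\[
\bigl(\ell G^{-Ca}+G^A,\;G^{-a}\bigr)\text{-scheme}
\]
with labels in $\Lambda_e$, for some integer $1\leq a\leq A$ depending on the class.
\end{prop}
\begin{proof}
For $e=0$ there is nothing to resolve. Let $e\geq1$ and assume the statement for $e-1$.

\emph{Two forests at once.} We first show that the statement for $e-1$ also holds for couples $(\K_1,\K_2)$ of forests, where a scheme now has two random trees and the $i$-th is to resolve $\K_i$.

Given $C$, let $A'$ be the constant belonging to $2(C+1)$, and $A''$ the constant belonging to $2(C+1)A'$. Classify $\K_1$ using $2(C+1)A'$ and $G$, and let $a'\leq A''$ be the parameter of its class. Then classify $\K_2$ using $2(C+1)$ and $G^{a'}$, and let $a''\leq A'$ be the parameter. Run the two schemes independently and intersect their events. With $a=a'+a'a''\leq2a'a''\leq2a'A'$, this gives $\rho=G^{-a}$ and
\[
H\leq2\ell G^{-(C+1)a}+G^{A''}+G^{A'A''}\leq\ell G^{-Ca}+G^{2A'A''}.
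\]
So the statement for couples holds with the constant $2A'A''$.

\emph{Parameters.} Now fix $C$ in the statement for $e$. Let $A_1$ be the constant for couples belonging to $C_1=3C+2$, and apply Lemma \ref{lem:split} with $B=3CA_1+1$. We assume that $G$ is at least the constant from that lemma, at least $16e^2$, and at least $2A_1(2e)^{2e}$. Exponents $O(1)$ now depend only on $e$ and $C$. The empty forest can be put in any class.

Fix a class from Lemma \ref{lem:split}, with its $b$, $M$ and $N$, and for each forest in it fix an index $j$ as in point 1.

\emph{Shortening the words.} Put
\[
\alpha=\frac{G^{-b}}{4e^2},\qquad\ell'=\left\lceil\frac{2\ell+N+M+1}{\alpha N}\right\rceil.
\]
For each splitter choose, independently, a uniformly random map $\kappa$ from the values of $\phi,\psi_1,\dots,\psi_M$ to $\{0,1\}^{\ell'}$. Fix two alternatives and one of these $M+1$ places in a splitter. Say that a splitter has a collision if its map in that place distinguishes the two alternatives, but $\kappa$ merges the two values. The probability of at least $\alpha N$ collisions is at most $2^{N-\alpha N\ell'}$. Since $4^\ell(M+1)2^{N-\alpha N\ell'}<1$, we can fix the maps $\kappa$ so that there are always fewer than $\alpha N$ collisions.

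For each $\K$ in the class there are then at least $G^{-b}N-2e^2\alpha N=G^{-b}N/2$ splitters which split $\K$ at $j$ and satisfy $\kappa\phi\equiv\phi$ and $\kappa\psi_j\equiv\psi_j$. Each of them gives a couple
\[
\K_1=\kappa\phi(\K),\qquad\K_2=\kappa\psi_j(\K/t_j)
\]
of forests in $\{0,1\}^{\ell'}$. By (c), both have excess at most $e-1$.

Classify the couples in $\{0,1\}^{\ell'}$ using $C_1$ and $G^b$. At least $G^{-b}N/(2A_1)$ of these splitters give couples in one and the same class, and we call them \emph{useful} for $\K$. Subdivide our class of forests according to that class of couples. There are $O(1)$ classes in all, and we fix one of them. Its couples have an $(H_1,G^{-ba_1})$-scheme, where $1\leq a_1\leq A_1$ and $H_1=\ell'G^{-C_1ba_1}+G^{bA_1}$.

\emph{The tree.} Choose independently a uniformly random splitter from the list, trees $(z_1,z_2)$ from the scheme for couples, and a uniformly random map $\eta$ from the values of all the maps $t_i$ to $[2e]$. For $c\in[2e]$ let $\langle c\rangle$ be the word of length $2e$ whose only 1 is in place $c$. Define $z(x)$ as the concatenation
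\[
z_1(\kappa\phi(x))\ \ \langle\eta t_1(x)\rangle\,z_2(\kappa\psi_1(x))\ \ \cdots\ \ \langle\eta t_M(x)\rangle\,z_2(\kappa\psi_M(x)).
\]
We call $\langle\eta t_i(x)\rangle\,z_2(\kappa\psi_i(x))$ stage $i$. A proper prefix of such a word is labelled according to where its next letter lies.
\begin{itemize}
\item In the initial part it gets $(1,L)$, where $L$ is its label in $z_1$.
\item In place $c$ of a word $\langle\cdot\rangle$ it gets $(2,c)$.
\item In a word of $z_2$ which follows $\langle c\rangle$ it gets $(3,c,L)$, where $L$ is the label in $z_2$ of the part of that word read so far.
\end{itemize}
These labels form a finite set $\Lambda_e$ depending only on $e$. Other nodes are labelled arbitrarily.

Suppose that the splitter is useful for $\K$, that $(z_1,z_2)$ resolves its couple, and that $\eta$ is injective on the at most $2e$ values of $t_j$ on $\bigcup\K$. We claim that $z$ resolves each member $K$.

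The branchings of $K$ in the initial part are those of $\kappa\phi(K)$, and so have distinct labels. After this part $K$ is divided into its $\phi$-classes. By (a) there are no branchings in the stages before $j$. By (b) each $t_j$-class of $K$ lies in one $\phi$-class, so its words agree up to stage $j$. Different $t_j$-classes have different values $c=\eta t_j$. A branching in stage $j$ with label $(2,c)$ splits off the class with value $c$, so there is at most one. The branchings in stage $j$ with labels $(3,c,L)$ correspond to those of the image of that class under $\kappa\psi_j$, so their labels are distinct. By (b), all pairs have been distinguished at the end of stage $j$. This proves the claim.

\emph{The events.} For each splitter useful for $\K$, fix an event of the scheme for couples which implies that its couple is resolved. Let $E_\K$ be the event that the chosen splitter is useful, that its fixed event occurs, and that $\eta$ is injective as above. With $a=3ba_1$,
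\[
\Pr(E_\K)\geq\frac{G^{-b}}{2A_1}\,G^{-ba_1}\,(2e)^{-2e}\geq G^{-a}.
\]
The event $E_\K$ is determined by the set of useful splitters and their fixed events, the index $j$, and the at most $2e$ values of $u_j$ on $\bigcup\K$. So the logarithm of the number of different events is at most
\[
N(H_1+1)+\log M+2e\bigl(\ell G^{-Bb}+G^{O(1)}\bigr).
\]
Since $N\ell'\leq8e^2G^b\ell+G^{O(1)}$, this is at most
\[
8e^2\ell G^{b-C_1ba_1}+2e\ell G^{-Bb}+G^{O(1)}.
\]
By the choice of $C_1$ and $B$, both $b-C_1ba_1$ and $-Bb$ are at most $-Ca-1$. As $G\geq16e^2$, the total is at most $\ell G^{-Ca}+G^{O(1)}$. A sufficiently large $A$ completes the induction.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $k\geq2$ there is a $\delta_k>0$ such that $f_k(n,2^{k-1})=O\bigl((\log n)^{1-\delta_k}\bigr)$.
\end{theorem}
\begin{proof}
Let $\ell=\lceil\log n\rceil$ and apply Proposition \ref{prop:scheme} with $e=k-1$ and $C=2$. For a class with an $(H,\rho)$-scheme, take $\lceil(H+1)/\rho\rceil$ independent samples. The probability that some event of the scheme never occurs is at most $2^H\exp(-H-1)<1$. So there are at most $\ell G^{-a}+3G^{2A}$ trees such that each forest in the class is resolved by one of them.

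Taking all classes together, every $k$-set is resolved by one of $O(\ell/G+G^{2A})$ trees. Each tree contributes at most $2^{|\Lambda_{k-1}|}$ orders, and the resulting domain is $(k,2^{k-1})$-abundant. For large $n$, choose $G$ within a factor two of $\ell^{1/(2A+1)}$. This gives the theorem with $\delta_k=1/(2A+1)$.
\end{proof}

\subsection{Growth rates}

We can now show that no finite list of rates describes $f_k(n,s)$. In particular the answer to \cite[Question 4.1]{GMT} is negative.

\begin{theorem}\label{thm:infinite}
There are integers $k_1<k_2<\cdots$ and positive numbers $\epsilon_1,\epsilon_2,\dots$ such that, for every $i$,
\[
\frac{f_{k_{i+1}}(n,2^{k_{i+1}-1})}{f_{k_i}(n,2^{k_i-1})}=\Omega\bigl((\log n)^{\epsilon_i}\bigr).
\]
\end{theorem}
\begin{proof}
Take $k_1=3$. Given $k_i$, choose $k_{i+1}>k_i$ so large that point 2 of Theorem \ref{thm:lower} applies and $\epsilon_i=\delta_{k_i}-40/k_{i+1}$ is positive. Theorem \ref{thm:lower} bounds the numerator from below, and Theorem \ref{thm:upper} bounds the denominator from above.
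\end{proof}

Theorem \ref{thm:lower} gives an exponent close to 1 once $\log s$ is much larger than $\sqrt k\log k$. We do not know whether a far smaller abundance already has this effect.

\begin{problem}
Is there, for every $\epsilon>0$, an integer $C$ such that $f_k(n,k^C)=\Omega((\log n)^{1-\epsilon})$ for all large $k$?
\end{problem}

\section{Conclusion}
\label{sec:conclusion}

For fixed $k$ and $s$ we have determined, up to constant factors, how many orders a $(k,s)$-abundant Condorcet domain must have. There are three growth rates, and subsets of group-separable domains attain all of them. This adds to the case made in \cite{KMRZ} for the classical domains. Group-separable preferences reach the highest local diversity possible for Condorcet domains on many alternatives, and they reach each level of it with essentially the fewest agents.

Unrestricted domains can reach every abundance in the range $2^{\lceil\log k\rceil}<s\leq2^{k-1}$ with fewer orders, by a factor which is a positive power of $\log n$. Any domain which does so contains every fixed profile once $n$ is large. At the ceiling the available power tends to zero as $k$ grows, and this produces infinitely many growth rates. The value of $\delta_k$ given by our construction is far smaller than $40/k$, and the true exponents remain open.

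\begin{thebibliography}{99}

\bibitem{Arrow} K.~J. Arrow. A difficulty in the concept of social welfare. \emph{Journal of Political Economy} 58 (1950), 328--346.

\bibitem{Bentley} J.~L. Bentley. Multidimensional binary search trees used for associative searching. \emph{Communications of the ACM} 18 (1975), 509--517.

\bibitem{Black} D. Black. On the rationale of group decision-making. \emph{Journal of Political Economy} 56 (1948), 23--34.

\bibitem{CW} B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete \& Computational Geometry} 4 (1989), 467--489.

\bibitem{CFLS1} D. Conlon, J. Fox, C. Lee and B. Sudakov. The Erd\H{o}s--Gy\'arf\'as problem on generalized Ramsey numbers. \emph{Proceedings of the London Mathematical Society} 110 (2015), 1--18.

\bibitem{CFLS2} D. Conlon, J. Fox, C. Lee and B. Sudakov. On the grid Ramsey problem and related questions. arXiv:1405.6587, 2014.

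\bibitem{DSS} A. Daniely, M. Schapira and G. Shahaf. Inapproximability of truthful mechanisms via generalizations of the VC dimension. arXiv:1412.6265, 2014.

\bibitem{Furedi} Z. F\"uredi. Scrambling permutations and entropy of hypergraphs. \emph{Random Structures \& Algorithms} 8 (1996), 97--104.

\bibitem{GMT} A. Gir\~ao, L. Michel and Y. Tamitegama. Small families of partially shattering permutations. arXiv:2407.05773, 2024.

\bibitem{JW} J.~R. Johnson and B. Wickes. Shattering $k$-sets with permutations. \emph{Order} (2023). arXiv:2112.01946.

\bibitem{KMRZ} A. Karpov, K. Markstr\"om, S. Riis and B. Zhou. Local diversity of Condorcet domains. arXiv:2401.11912, 2024.

\bibitem{McGarvey} D.~C. McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica} 21 (1953), 608--610.

\bibitem{NW} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{Journal of Computer and System Sciences} 49 (1994), 149--167.

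\bibitem{Sen} A.~K. Sen. A possibility theorem on majority decisions. \emph{Econometrica} 34 (1966), 491--499.

\bibitem{Spencer} J. Spencer. Minimal scrambling sets of simple orders. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 22 (1972), 349--353.

\end{thebibliography}

\end{document}
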